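# Applications of Planar Separators and Parametric Optimization to Variance-Based k-Clustering in the Plane

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the exact $k$-means problem in the plane: partition $n$ points into $k$ clusters so that the total squared distance to the cluster centroids is minimum. Inaba, Katoh and Imai solved it in $O(n^{2k+1})$ time by enumerating Voronoi partitions. Bai, Fomin and Xu recently lowered this to $n^{O(k/(\log k)^{2/3})}$.

We reduce the exponent by a power of $k$. There is an absolute constant $\epsilon>0$ such that the planar problem, with arbitrary real coordinates and positive weights, can be solved deterministically in
$$n^{O(k^{1-\epsilon})}$$
time on a real RAM. The value of $\epsilon$ given by the proof is very small.

The main step is a theorem on exact candidate centers. For an absolute constant $\delta>0$ and every $t\ge1$, one can compute in $n^{O(t)}$ time a set of points that contains all but $O(k/t^{1+\delta})$ centers of every optimum solution. Counting the sides of Voronoi cells gives only $O(k/t)$. The time bound also holds for planar Bregman divergences that can be evaluated at unit cost, and for distinct unweighted planar points with bounds on the cluster sizes.

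## 1 Introduction

The sum of squared errors is the most widely used clustering criterion. Its approximability has been studied in great detail, but much less is known about the cost of finding the optimum itself. For fixed dimension, recent work has largely explained how the exponent of $n$ must grow with $k$, except in the plane. The plane is the subject of this paper.

**Definition of the problem:** Let $S=\{x_1,\dots,x_n\}$ be a set of distinct points in the plane with weights $m_i>0$. Repeated points are represented by weights. For a nonempty $Y\subseteq S$, put
$$\bar x(Y)=\frac{\sum_{x_i\in Y}m_ix_i}{\sum_{x_i\in Y}m_i},\qquad \mathrm{Var}^1(Y)=\sum_{x_i\in Y}m_i\|x_i-\bar x(Y)\|^2 .$$
We seek a partition $(S_1,\dots,S_k)$ of $S$ minimizing $\sum_j\mathrm{Var}^1(S_j)$, and denote the minimum by $\mathrm{OPT}$. Equivalently, we choose $k$ centers anywhere in the plane and assign each point to one of them, paying its weight times the squared distance. Running time counts arithmetic operations and comparisons. All constants hidden in $O(\cdot)$ in our results are absolute.

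**Previous results concerning exact algorithms:** Inaba, Katoh and Imai [11] solved the $d$-dimensional problem in $O(n^{dk+1})$ time by listing all Voronoi partitions. This bound stood for three decades. Mahajan, Nimbhorkar and Varadarajan [12] proved that the planar problem is NP-hard and asked how its complexity depends on $k$.

Bai, Fomin and Xu [3] showed that, for each fixed $d\ge3$, an exponent $o(k)$ would give a corresponding improvement for the clique problem. For $d=2$ they obtained the time bound $n^{O(k/(\log k)^{2/3})}$. To our knowledge this is the best previous bound in terms of $n$ and $k$. Algorithms subexponential in $n$, which address the case of very large $k$, are given in [15, 16].

**Previous results concerning candidate centers:** If the centers must come from a given set of $M$ points, the planar problem can be solved in $nM^{O(\sqrt k)}$ time (Cohen-Addad, de Mesmay, Rotenberg and Roytman [5], following Marx and Pilipczuk [13]). One guesses the centers along a separator of the optimum Voronoi diagram and recurses. Small candidate sets exist for approximate solutions (Matoušek [14]), and for exact solutions when the points are unweighted and have polynomially bounded integer coordinates (see [3]).

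In general, however, a center is the centroid of an unknown cluster. Guessing a Voronoi cell with $D$ sides takes $n^{O(D)}$ trials, and a separator may have to pass through cells with very many sides. This is the obstacle identified in [3].

**Our results:** We show that most cells with many sides have centers that are much cheaper to guess than the cells themselves. We construct nested sets $C_1\subseteq C_2\subseteq C_4\subseteq\cdots$, where $C_t$ has $n^{O(t)}$ points and takes $n^{O(t)}$ time to compute. Let $\rho(v)$ be the first index at which a center $v$ appears. Euler's formula gives $\sum_v\rho(v)=O(k)$ for the centers of an optimum solution. We prove
$$\sum_v\rho(v)^{1+\delta}=O(k)$$
for an absolute constant $\delta>0$ (Theorem 3). This yields a deterministic exact algorithm for the plane with running time $n^{O(k^{1-\epsilon})}$, where $\epsilon=\delta/(1+\delta)$ (Theorem 4). We then extend the algorithm to Bregman divergences (Corollary 1) and, for unweighted points, to balanced clusterings (Theorem 5).

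The proof cuts the optimum Voronoi diagram into pieces, each meeting only a constant number of centers outside $C_t$. The positions of those centers are treated as real parameters. We show that $n^{O(t)}$ solutions per piece suffice, whatever the values of the parameters. Gluing these solutions produces new candidates, and the construction is repeated at every scale $t$.

Several ingredients come from [3]: fan triangulations of Voronoi cells, separators with vertex costs, short descriptions of point sets by halfplanes, and families of assignments that represent all positions of a few shared centers. Lemma 3 is a weighted form of Frederickson's division [8]. Lemma 4 is the usual arrangement bound for Minkowski sums [9]. Bounding parametric complexity by divide and conquer goes back at least to Gusfield [10]. The new elements are the $n^{O(t)}$ bound for a piece, the repeated use of its output as candidate centers, and the resulting inequality between scales (Lemma 6).

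## 2 A parametric approach to pieces of the optimum Voronoi diagram

We assume $2\le k<n$, since the other cases are trivial. We begin with a standard fact.

**Lemma 1** *Suppose that an assignment of $S$ to a list of $k$ centers has cost at most $\mathrm{OPT}$. Then the centers are distinct, each receives at least one point, and each is the centroid of the points it receives.*

**Proof:** If at most $k-1$ distinct locations are used, some point has positive cost. Placing a center on it gives cost below $\mathrm{OPT}$, which is impossible. The last claim follows from the identity
$$\sum_{x_i\in Y}m_i\|x_i-z\|^2=\mathrm{Var}^1(Y)+\Big(\sum_{x_i\in Y}m_i\Big)\|\bar x(Y)-z\|^2. \tag{1}$$
$\square$

For the analysis, fix any optimum set $C^*$ of $k$ centers. Clip its Voronoi diagram to a square containing $S$ in its interior. Apart from the four corners, all vertices of this subdivision have degree at least three. By Euler's formula it has at most $3k+1$ edges and $2k+2$ vertices.

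Join each center to the vertices of its cell. This gives a triangulation $T$ of the square with at most $6k+2$ triangles. Each triangle has exactly one vertex in $C^*$, called its *owner*. The algorithm knows neither $C^*$ nor $T$.

To break ties, take a short vector $\eta$ parallel to no edge, such that each $x_i+\eta$ lies in the interior of a triangle containing $x_i$. Attach $x_i$ to that triangle. Its owner is then a nearest center of $x_i$.

A *piece* is a set $P$ of triangles of $T$, not necessarily connected. We use the following notation.

- $V(P)$ is the set of vertices of the triangles of $P$.
- $\partial P$ is the set of vertices in $V(P)$ that also belong to a triangle outside $P$. In particular, $\partial T=\emptyset$.
- $S(P)$ is the set of points attached to triangles of $P$.
- $\mathrm{opt}(P)$ is the cost of assigning these points to the owners of their triangles.

The function $\mathrm{opt}$ is additive over disjoint pieces, and $\mathrm{opt}(T)=\mathrm{OPT}$.

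A *range* is the intersection of $S$ with three open halfplanes. Halfplanes cut out at most $n(n-1)+2\le n^2$ subsets of $S$. Hence there are at most
$$N=n^6$$
ranges, and they can be listed in polynomial time. The sets $\emptyset$ and $S$ are ranges, as is the set attached to any one triangle.

A subset of $S$ has *complexity at most $\ell$* if it is the symmetric difference of $\ell$ ranges. There are at most $N^\ell$ such subsets.

**Lemma 2** *The set $S(P)$ has complexity at most $3|\partial P|+1$.*

**Proof:** Let $E$ be the set of edges shared by a triangle in $P$ and a triangle outside $P$. These edges form a simple planar graph on $\partial P$, so $|E|\le3|\partial P|$.

Choose a point $o$ inside the square in general position. Along the segment from $o$ to $x_i+\eta$, membership in the region covered by $P$ changes exactly when an edge of $E$ is crossed. For a fixed edge $e$, the points $y$ for which the segment $oy$ crosses $e$ form an intersection of three open halfplanes. Translating it by $-\eta$ gives a range. Thus $S(P)$ is the symmetric difference of these $|E|$ ranges, together with $S$ if $o$ is covered by $P$. $\square$

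A *scale* is one of the numbers $1,2,4,\dots$. In this section we suppose that we are given nested point sets $C_t$, one for each scale, such that
$$|C_t|\le N^t \tag{2}$$
and every member of $C^*$ occurs in some $C_t$. These sets are constructed in Section 3.

The *rank* of a point is the least scale $t$ for which it belongs to $C_t$. For an integer $W\ge1$, there are at most $2^WN^W\le N^{2W}$ point sets of total rank at most $W$. To see this, first choose the sequence of ranks and then the points.

For a vertex $v$ of $T$, let $\rho(v)$ be its rank if $v\in C^*$, and let $\rho(v)=1$ otherwise. Put $\rho_t(v)=\min\{\rho(v),t\}$, and define
$$\mathrm{size}_t(P)=\sum_{v\in V(P)}\Big(\frac{\rho_t(v)}t\Big)^2+\sum_{v\in\partial P}\frac{\rho_t(v)}t .$$

We use the planar separator theorem with vertex costs (Djidjev [6]; see also [1]), in the following form.

> There is an absolute integer constant $c\ge1$ with the following property. Let every vertex of a planar graph have a nonnegative cost and a nonnegative mass. Then the vertices can be partitioned into $X_1,X_2,Z$ so that no edge joins $X_1$ to $X_2$, each $X_i$ has at most $2/3$ of the total mass, and the total cost of $Z$ is at most $c\,(\sum_v\mathrm{cost}(v)^2)^{1/2}$.

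Put $a=(24c)^2$. A piece $P$ is *$t$-small* if $\mathrm{size}_t(P)\le a$.

**Lemma 3** *For every scale $t$, every piece $P$ can be partitioned into at most $\max\{1,\mathrm{size}_t(P)\}$ pieces that are $t$-small.*

**Proof:** Let $g(x)=x-11c\sqrt x$. We show by induction on $\lceil x\rceil$ that, for $x\ge a/3$, a piece with $\mathrm{size}_t(P)\le x$ can be partitioned into at most $g(x)$ small pieces. This implies the lemma.

If $x\le a$, then $P$ is already small, and $g(x)\ge1$ because $\sqrt x>13c$.

Let $x>a$. Apply the separator theorem to the graph formed by the triangles of $P$. The cost of $v$ is $\rho_t(v)/t$, and its mass is its contribution to $\mathrm{size}_t(P)$. The cost of $Z$ is at most $c\sqrt x$. For some $\theta\in[1/3,2/3]$, the masses of $X_1$ and $X_2$ are at most $\theta x$ and $(1-\theta)x$.

Let $P_1$ consist of the triangles of $P$ with a vertex in $X_1$, and let $P_2=P\setminus P_1$. Then $V(P_i)\subseteq X_i\cup Z$. A vertex of $X_i$ belongs to $\partial P_i$ only if it belongs to $\partial P$. A vertex of $Z$ contributes at most twice its cost to $\mathrm{size}_t(P_i)$. The two sizes are therefore at most
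$$y_1=\theta x+2c\sqrt x,\qquad y_2=(1-\theta)x+2c\sqrt x .$$
Both numbers lie in $[a/3,\,3x/4]$, so the induction hypothesis applies. Since $\sqrt\theta+\sqrt{1-\theta}>1.39$,
$$g(y_1)+g(y_2)\le x+4c\sqrt x-11\cdot1.39\,c\sqrt x\le g(x).\qquad\square$$

Fix a power of two $K\ge12a$, and put $s=aK^2$. A $t$-small piece $P$ has the following properties.

**(P1)** At most $a$ vertices of $P$ have $\rho(v)>t$.

**(P2)** $|\partial P|\le\sum_{v\in\partial P}\rho_t(v)\le at$. By Lemma 2, $S(P)$ has complexity at most $4at$.

**(P3)** $|V(P)|\le\sum_{v\in V(P)}\rho_t(v)^2\le at^2$. By planarity, $P$ has at most $2at^2$ triangles.

**(P4)** If $t\ge K$, then $\mathrm{size}_{t/K}(P)\le K^2a$. By Lemma 3, $P$ can be partitioned into at most $s$ pieces that are $(t/K)$-small.

We now describe the subproblems solved by the algorithm. A *call* $(Y,F,\kappa,h,t)$ consists of

- a set $Y\subseteq S$;
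- a set $F$ of *fixed centers*;
- a number $\kappa\ge0$ of new centers, with $|F|+\kappa\le k$;
- a number $h$ of *slots*, with $0\le h\le a$;
- a scale $t$.

A slot stands for a center whose position is unknown. A *partial solution* consists of a list of $\kappa$ points, its *new centers*, and an assignment of each point of $Y$ to a fixed center, a new center or a slot.

Placing the slots at $z=(z_1,\dots,z_h)$ determines the *cost at $z$* of a partial solution. On expanding the squares, this cost becomes an affine function of
$$\zeta=(z_1,\|z_1\|^2,\dots,z_h,\|z_h\|^2)\in\mathbb R^{3h}.$$

**Lemma 4** *Consider at most $s$ nonempty families of partial solutions with the same $h\le a$ slots, each family having at most $M$ members. In time polynomial in $M$ and $n$, one can find at most $(sM^2)^{3a}$ tuples, each containing one member of every family, such that for every $z$ some tuple consists of cheapest members at $z$.*

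**Proof:** For each pair of members of the same family whose cost difference is not constant, take the hyperplane in $\mathbb R^{3h}$ on which their costs agree. There are fewer than $sM^2$ such hyperplanes. Their arrangement has at most $(sM^2)^{3a}$ open cells, and it can be constructed in polynomial time because the dimension is bounded [7].

Within an open cell, the order of the costs in each family is constant. Select a cheapest member of every family there. By continuity the selection remains cheapest on the closure of the cell, and these closures cover $\mathbb R^{3h}$. For $h=0$, a single tuple suffices. $\square$

The exponent in Lemma 4 depends on $a$ and not on the number $s$ of families. We exploit this by dividing a piece into many parts at once.

**A recursive algorithm for a call $(Y,F,\kappa,h,t)$:**

1. Suppose that $t<K$. If $\kappa>s$, return nothing. Otherwise try every set $G\subseteq C_t\setminus F$ of $\kappa$ points, every partition of $Y$ into at most $2s$ ranges, and every assignment of these ranges to slots or members of $F\cup G$. Return all the resulting partial solutions, with $G$ as the new centers.

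2. Suppose that $t\ge K$, and put $t'=t/K$. A *guess* consists of

   - a partition of $Y$ into possibly empty sets $Y_1,\dots,Y_q$, where $q\le s$ and each set has complexity at most $4at'$;
   - a set $G\subseteq C_t\setminus F$ of total rank at most $2a^2Kt$;
   - nonnegative integers $\kappa_1,\dots,\kappa_q$ with $|G|+\sum_i\kappa_i=\kappa$.

   For every guess, execute the following:

   Run the calls $(Y_i,F\cup G,\kappa_i,h,t')$ for $i=1,\dots,q$.

   If none of the returned families is empty, apply Lemma 4 to them.

   Merge each selected tuple into one partial solution for $Y$. Its new centers are those of the tuple together with $G$.

   Return all partial solutions obtained from all guesses.

**Theorem 1** *There is an absolute constant $c_1$ such that, whenever (2) holds at all scales up to $t$, a call at scale $t$ returns at most $N^{2c_1t}$ partial solutions and takes $N^{O(t)}$ time.*

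**Proof:** Step 1 tries $N^{O(1)}$ possibilities. In Step 2 there are at most $sN^{4ast'}$ partitions, $N^{4a^2Kt}$ sets $G$, and $(k+1)^s$ choices of the $\kappa_i$. Choose $c_1$ so that $N^{c_1t}$ bounds both the number of possibilities in Step 1 and $s^{3a}$ times the number of guesses in Step 2.

By induction and Lemma 4, Step 2 returns at most
$$N^{c_1t}\big(N^{2c_1t/K}\big)^{6a}\le N^{2c_1t}$$
partial solutions, because $K\ge12a$.

The running time satisfies
$$\mathrm{Time}(t)\le N^{c_1t}\,s\,\mathrm{Time}(t/K)+N^{O(t)}.$$
The scales decrease geometrically, so $\mathrm{Time}(t)=N^{O(t)}$. $\square$

Let $z$ be a list of $h$ distinct members of $C^*$, and let $F\subseteq C^*$ be disjoint from $z$. A member of $C^*\cap V(P)$ that is in neither $z$ nor $F$ is called *free*. The call $(Y,F,\kappa,h,t)$ *fits* $(P,z)$ if

- $P$ is $t$-small and $Y=S(P)$;
- there are exactly $\kappa$ free centers;
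- every free center has rank at most $t$ and lies outside $\partial P$.

**Theorem 2** *If a call fits $(P,z)$, then it returns a partial solution whose cost at $z$ is at most $\mathrm{opt}(P)$.*

**Proof:** We use induction on $t$. Let $t<K$. By (P3), $P$ has at most $s$ vertices and $2s$ triangles. Step 1 therefore tries the set of free centers as $G$, the partition of $Y$ given by the triangles, and the assignment of each triangle to its owner. The cost at $z$ is $\mathrm{opt}(P)$.

Let $t\ge K$. By (P4), partition $P$ into $t'$-small pieces $P_1,\dots,P_q$ with $q\le s$. By (P2), each $Y_i=S(P_i)$ has complexity at most $4at'$.

Let $G$ consist of the free centers that have rank greater than $t'$ or lie in some $\partial P_i$. Free centers satisfy $\rho=\rho_t$, so by (P3) those of rank greater than $t'$ have total rank at most
$$\frac1{t'}\sum_{v\in V(P)}\rho_t(v)^2\le aKt .$$
By (P2) at scale $t'$, the other members of $G$ have total rank at most $sat'=a^2Kt$. Hence $G$ has total rank at most $2a^2Kt$.

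A free center outside $G$ has rank at most $t'$ and lies in no $\partial P_i$, so it belongs to exactly one $V(P_i)$. Let $\kappa_i$ count these centers in $V(P_i)$. Then $|G|+\sum_i\kappa_i=\kappa$, and we have described one of the guesses of Step 2.

For this guess the $i$-th recursive call fits $(P_i,z)$. By induction its family has a member of cost at most $\mathrm{opt}(P_i)$ at $z$. By Lemma 4, some selected tuple has total cost at most $\sum_i\mathrm{opt}(P_i)=\mathrm{opt}(P)$ at $z$. $\square$

## 3 Exact candidate centers and algorithms for the k-clustering problem

We now build the sets $C_t$ from the outputs of the calls. The *moment vector* of $Y\subseteq S$ is
$$\Big(\sum_{x_i\in Y}m_i,\ \sum_{x_i\in Y}m_ix_i\Big)\in\mathbb R\times\mathbb R^2 .$$
The *centroid* of a vector $(m,y)$ with $m>0$ is $y/m$.

Suppose that the candidate sets are known up to scale $t$ and satisfy (2). Run every call $(Y,F,\kappa,h,t)$ in which $Y$ has complexity at most $4at$ and $F\subseteq C_t$ has total rank at most $at$. For every returned partial solution and every slot, record the moment vector of the points assigned to that slot. Let $A_t$ be the set of recorded vectors together with the zero vector.

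There are at most $N^{6at}(k+1)(a+1)$ such calls. By Theorem 1, $A_t$ is computed in $N^{O(t)}$ time, and
$$|A_t|\le N^{\gamma t} \tag{3}$$
for an absolute constant $\gamma$, which we take to be a power of two. This constant depends on the candidate sets only through the bound (2), so we may use it to define them.

**Construction of the candidate centers:** Put $C_1=\emptyset$. For a scale $t\ge2$, form the following sums, with repetitions allowed:

1. all sums of $t/2$ moment vectors of ranges;
2. for each scale $\tau\le t/(2\gamma)$, all sums of $t/(2\gamma\tau)$ vectors of $A_\tau$.

Let $C_t$ be the set of centroids of those sums whose first coordinate is positive.

The definition of $C_t$ uses only sets $A_\tau$ with $\tau<t$, so it is not circular. The sets $C_t$ are nested because the zero vector is always available as a summand. They depend on the input but not on the choice of $C^*$.

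**Lemma 5** *The sets $C_t$ satisfy (2), and $C_t$ can be computed in $N^{O(t)}$ time. Every member of $C^*$ has finite rank, and $\sum_{v\in V(T)}\rho(v)\le31k$.*

**Proof:** We use induction on $t$. Rule 1 gives at most $N^{t/2}$ sums. By (3), so does Rule 2 for each $\tau$. Thus $|C_t|\le(1+\log_2t)N^{t/2}\le N^t$. The time bound follows from that for the sets $A_\tau$.

A center that owns $D$ triangles is, by Lemma 1, the centroid of a sum of $D$ moment vectors of ranges. By Rule 1 its rank is at most $4D$. Summing over all vertices gives at most $4(6k+2)+(2k+2)\le31k$. $\square$

Rule 2 gives the following inequality, which is the heart of the proof. It bounds the full ranks of the expensive centers by a sum in which every rank is truncated at $t$.

**Lemma 6** *Let $b=4a\gamma$. For every scale $t$,*
$$\sum_{v:\ \rho(v)>t}\rho(v)\ \le\ \frac bt\sum_{v\in V(T)}\min\{\rho(v),t\}^2 . \tag{4}$$

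**Proof:** Let $H=\{v:\rho(v)>t\}$, a subset of $C^*$. We may assume that $H\neq\emptyset$. Then
$$\Psi:=\mathrm{size}_t(T)=t^{-2}\sum_v\rho_t(v)^2\ge1 .$$
By Lemma 3, partition $T$ into at most $\Psi$ pieces that are $t$-small.

For each piece $P$, define a call as follows. Let $z_P$ list the members of $H\cap V(P)$. By (P1) their number $h_P$ is at most $a$. Let $F_P=(C^*\cap\partial P)\setminus H$, and let $\kappa_P$ count the remaining centers in $V(P)$.

The call $(S(P),F_P,\kappa_P,h_P,t)$ fits $(P,z_P)$. By (P2) it is one of the calls used to define $A_t$. By Theorem 2 it returns a partial solution of cost at most $\mathrm{opt}(P)$ at $z_P$. Choose one such solution for every piece.

Glue these solutions together. The members of $H$ and of the sets $F_P$ stay at their positions. Each other center of $C^*$ belongs to exactly one piece $P$, and we replace those $\kappa_P$ centers by the $\kappa_P$ new centers chosen for $P$. Points assigned to a slot go to the corresponding member of $H$. The result is an assignment of $S$ to a list of $k$ centers, of cost at most $\sum_P\mathrm{opt}(P)=\mathrm{OPT}$.

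This assignment may differ from the original optimum. Nevertheless, Lemma 1 shows that every $v\in H$ is the centroid of the nonempty set it now receives. Let $d(v)$ be the number of pieces with $v\in V(P)$. The moment vector of that set is a sum of $d(v)$ vectors of $A_t$. By Rule 2, $v$ is a candidate at every scale that is at least $2\gamma t\,d(v)$. Hence
$$\rho(v)\le4\gamma t\,d(v).$$
Finally, $\sum_{v\in H}d(v)=\sum_Ph_P\le a\Psi$. Therefore $\sum_{v\in H}\rho(v)\le4a\gamma t\Psi$, which is (4). $\square$

**Theorem 3** *Let $\delta=1/(10b)$. For every optimum set $C^*$ of $k$ centers of a weighted planar point set,*
$$\sum_{v\in V(T)}\rho(v)^{1+\delta}\le62k .$$
*In particular, for every scale $t$, the set $C_t$ can be computed in $n^{O(t)}$ time and contains all but at most $62k/t^{1+\delta}$ members of $C^*$.*

**Proof:** Multiply (4) by $t^\delta$ and sum over all scales. Each value $\rho=\rho(v)$ is a power of two. The vertex $v$ contributes to the left side
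$$\rho\sum_{t<\rho}t^\delta=\frac{\rho^{1+\delta}-\rho}{2^\delta-1}.$$
Since $\delta\le1/2$, it contributes to the right side
$$b\Big(\sum_{t\le\rho}t^{1+\delta}+\rho^2\sum_{t>\rho}t^{\delta-1}\Big)\le b\Big(2+\frac1{\sqrt2-1}\Big)\rho^{1+\delta}\le5b\,\rho^{1+\delta}.$$
Using $2^\delta-1\le\delta=1/(10b)$, we obtain
$$\sum_v\rho(v)^{1+\delta}-\sum_v\rho(v)\le\frac12\sum_v\rho(v)^{1+\delta}.$$
These sums are finite by Lemma 5, and so $\sum_v\rho(v)^{1+\delta}\le2\sum_v\rho(v)\le62k$. A center outside $C_t$ contributes more than $t^{1+\delta}$ to this sum, which gives the last claim. $\square$

We can now prove the main result.

**Theorem 4** *Let $\epsilon=\delta/(1+\delta)$, an absolute positive constant. The $k$-clustering problem for $\mathrm{Var}^1$ on $n$ positively weighted points in the plane can be solved exactly and deterministically in $n^{O(k^{1-\epsilon})}$ time on a real RAM. For rational input of total length $L$, the bit complexity is $n^{O(k^{1-\epsilon})}L^{O(1)}$.*

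**Proof:** Let $t$ be the least scale with $t\ge(62k)^{1/(1+\delta)}$, so that $t=O(k^{1-\epsilon})$. Construct the candidate sets up to $C_t$. Run the call $(S,\emptyset,k,0,t)$, and output the cheapest solution returned. By Lemma 5 and Theorem 1 this takes $N^{O(t)}$ time.

Since $1+\delta\le2$, Theorem 3 gives
$$\Big(\sum_v\rho(v)^2\Big)^{1/2}\le\Big(\sum_v\rho(v)^{1+\delta}\Big)^{1/(1+\delta)}\le t .$$
Thus every center of $C^*$ has rank at most $t$, and $\mathrm{size}_t(T)\le1$. As $\partial T=\emptyset$, the call fits $T$ with the empty list of slots. By Theorem 2 it returns a solution of cost at most $\mathrm{OPT}$. By Lemma 1 this is an optimum $k$-clustering.

For the bit bound, note that every member of $A_\tau$ is the moment vector of a subset of the input. Every candidate is therefore the centroid of a sum of at most $t$ such vectors, and it has polynomial length regardless of the depth of the construction. The cost functions, and the arrangements of bounded dimension in Lemma 4, then involve only numbers of polynomial length. $\square$

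The proof uses few properties of the squared distance. Let $\varphi$ be strictly convex and differentiable on an open convex subset of the plane containing $S$. Its *Bregman divergence* is
$$D(x,z)=\varphi(x)-\varphi(z)-\nabla\varphi(z)\cdot(x-z).$$

**Corollary 1** *If $\varphi$ and $\nabla\varphi$ can be evaluated at unit cost, the planar $k$-clustering problem with $D(x,z)$ in place of $\|x-z\|^2$ can be solved exactly in $n^{O(k^{1-\epsilon})}$ time on a real RAM.*

**Proof:** The distance was used in Lemma 1, in the construction of $T$, and in the affine form of the cost at $z$. We check each of these.

The divergence is positive unless $x=z$. Identity (1) holds for $D$, with $D(\bar x(Y),z)$ in its last term [4]. This gives Lemma 1.

The function $D(x,z)-\varphi(x)$ is affine in $x$. The minimization diagram of these affine functions for $z\in C^*$ has convex polygonal cells, and each center is interior to its own cell. This gives $T$.

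The three coefficients of this affine function take the place of $(z,\|z\|^2)$ in Lemma 4. Finally, all candidates lie in the convex hull of $S$, where $\varphi$ is defined. $\square$

Balanced clusterings were one motivation of [11]. They can be handled by keeping track of cluster sizes.

**Theorem 5** *Let $S$ consist of $n$ distinct planar points of unit weight, and let $1\le\ell\le u$ be integers with $k\ell\le n\le ku$. Among the $k$-clusterings with $\ell\le|S_j|\le u$ for all $j$, one minimizing $\sum_j\mathrm{Var}^1(S_j)$ can be found in $n^{O(k^{1-\epsilon'})}$ time on a real RAM, where $\epsilon'>0$ is an absolute constant.*

**Proof:** Let $\mathrm{OPT}$ denote the constrained optimum. By (1), in any assignment to $k$ centers that obeys the size bounds and costs at most $\mathrm{OPT}$, every center is the centroid of its points. This replaces Lemma 1.

We first recover the triangulation, using the known connection with power diagrams [2]. Take an optimum clustering $(S_1,\dots,S_k)$ with centroids $v_1,\dots,v_k$. For $j\ne l$, give the arc $(j,l)$ the length
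$$\lambda_{jl}=\min_{x\in S_j}\big(\|x-v_l\|^2-\|x-v_j\|^2\big).$$
Every directed cycle has positive length. Otherwise, moving the minimizing points around a simple cycle would preserve the sizes and would not raise the cost at the old centers. It would also change a centroid, because the points are distinct. This is a contradiction.

Subtract a sufficiently small positive number from all arc lengths and take shortest-path potentials. This gives numbers $\sigma_j$ with $\lambda_{jl}+\sigma_l-\sigma_j>0$ for all $j\ne l$. Hence $S_j$ and $v_j$ lie in the interior of the $j$-th cell of the minimization diagram of the functions $\|x-v_j\|^2+\sigma_j$. Its cells are convex polygons, and we build $T$ from it as before.

Next we modify the calls. A call now also prescribes a *quota* for every slot and every member of $F$. At most $2at$ members of $F$ may have a nonzero quota. A partial solution must meet the quotas exactly and give each new center between $\ell$ and $u$ points.

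Step 1 keeps only the solutions that satisfy these conditions. Step 2 also guesses the quotas of its recursive calls. For each slot and each member of $F$, these must add up to the prescribed quota. For each member of $G$, they must add up to a number in $[\ell,u]$. The definition of $A_t$ now runs over all quotas as well. Each of these changes multiplies the number of guesses or calls by $N^{O(t)}$. Theorem 1 and (3) therefore hold with larger absolute constants.

We add two conditions to the definition of fitting:

- each quota is the number of points of $S(P)$ that the optimum assigns to the corresponding center;
- each member of $F\cap V(P)$ lies in $\partial P$ or has rank greater than $t$.

By (P1) and (P2), at most $at+a\le2at$ fixed centers then have a nonzero quota.

In the proof of Theorem 2, the second condition passes to each $P_i$. This follows from the choice of $G$, because a vertex of $P_i$ that lies in $\partial P$ or in some $\partial P_j$ also lies in $\partial P_i$. A free center is not in $\partial P$, so its whole cluster is contained in $S(P)$. The true quotas therefore pass the tests in both steps, and Theorem 2 remains valid.

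The calls in Lemma 6, with their true quotas, satisfy both added conditions. In the glued assignment, every retained center receives as many points as in the optimum, and every new center obeys the size bounds. The assignment is thus feasible, and Lemma 6 holds. The proofs of Lemma 5 and Theorems 3 and 4 now apply unchanged. $\square$

When $\ell=u=n/k$, the all-pairs criterion $\mathrm{Var}^2(S_j)=|S_j|\,\mathrm{Var}^1(S_j)$ of [11] is a constant multiple of $\mathrm{Var}^1(S_j)$. Theorem 5 therefore also solves the planar all-pairs problem for clusters of equal size.

## 4 Concluding remarks

We have shown that exact planar $k$-means can be solved with an exponent that is smaller than $k$ by a power of $k$. By the reductions of [3], no such improvement is possible in any fixed dimension $d\ge3$ unless cliques of size $q$ in $n$-vertex graphs can be found in $f(q)\,n^{o(q)}$ time.

The result is theoretical. The constant $\epsilon$ is the reciprocal of a large polynomial in the separator constant, and we have not tried to optimize it. The algorithm also stores its candidate sets, so our space bound is the same as the time bound.

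We have not determined the best exponent. In particular, we do not reach the $O(\sqrt k)$ exponent known for prescribed candidate centers. Any construction of candidate sets of the same size and cost that satisfies Theorem 3 with a larger $\delta\le1$ would give the exponent $O(k^{1/(1+\delta)})$ through the same final call.

The all-pairs criterion with unrestricted cluster sizes is not covered. Its optimum clusterings come from Voronoi diagrams with multiplicative weights [11]. The cells of these diagrams may be disconnected, so they need not admit a triangulation of size $O(k)$ like the one used here.

## References

[1] L. Aleksandrov, H. Djidjev, H. Guo and A. Maheshwari: Partitioning planar graphs with costs and weights. *ACM Journal of Experimental Algorithmics*, Vol.11 (2006).

[2] F. Aurenhammer, F. Hoffmann and B. Aronov: Minkowski-type theorems and least-squares clustering. *Algorithmica*, Vol.20 (1998), pp.61–76.

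[3] T. Bai, F. Fomin and X. Xu: Exact Euclidean $k$-means: faster in the plane, hard beyond it. arXiv:2612.26377, 2026.

[4] A. Banerjee, S. Merugu, I. S. Dhillon and J. Ghosh: Clustering with Bregman divergences. *Journal of Machine Learning Research*, Vol.6 (2005), pp.1705–1749.

[5] V. Cohen-Addad, A. de Mesmay, E. Rotenberg and A. Roytman: The bane of low-dimensionality clustering. *Proceedings of the 29th ACM-SIAM Symposium on Discrete Algorithms*, 2018, pp.441–456.

[6] H. N. Djidjev: Partitioning planar graphs with vertex costs: algorithms and applications. *Algorithmica*, Vol.28 (2000), pp.51–75.

[7] H. Edelsbrunner, J. O'Rourke and R. Seidel: Constructing arrangements of lines and hyperplanes with applications. *SIAM Journal on Computing*, Vol.15 (1986), pp.341–363.

[8] G. N. Frederickson: Fast algorithms for shortest paths in planar graphs, with applications. *SIAM Journal on Computing*, Vol.16 (1987), pp.1004–1022.

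[9] P. Gritzmann and B. Sturmfels: Minkowski addition of polytopes: computational complexity and applications to Gröbner bases. *SIAM Journal on Discrete Mathematics*, Vol.6 (1993), pp.246–269.

[10] D. Gusfield: *Sensitivity analysis for combinatorial optimization*. Ph.D. Thesis, University of California, Berkeley, 1980.

[11] M. Inaba, N. Katoh and H. Imai: Applications of weighted Voronoi diagrams and randomization to variance-based $k$-clustering. *Proceedings of the 10th Annual Symposium on Computational Geometry*, 1994, pp.332–339.

[12] M. Mahajan, P. Nimbhorkar and K. Varadarajan: The planar $k$-means problem is NP-hard. *Theoretical Computer Science*, Vol.442 (2012), pp.13–21.

[13] D. Marx and M. Pilipczuk: Optimal parameterized algorithms for planar facility location problems using Voronoi diagrams. *Proceedings of the 23rd Annual European Symposium on Algorithms*, 2015, pp.865–877.

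[14] J. Matoušek: On approximate geometric $k$-clustering. *Discrete & Computational Geometry*, Vol.24 (2000), pp.61–84.

[15] J. Tan: Subexponential algorithms for continuous Euclidean $k$-means in subpolylogarithmic dimension. arXiv:2611.25305, 2026.

[16] The blessing of low dimensionality for $(k,z)$-clustering. arXiv:2612.27002, 2026.
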